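# Adding Facts, Paying in Memory: The Exact Recall–Hallucination Frontier for Additive Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that knows a rule must still remember the facts to which it applies. We ask how much memory is needed to recognize the consequences, when a composite fact is a sum of one entry from each of $k$ tables of $n$ random atomic facts in an abelian group of order $N$. For $n^k\ll N\le\exp(n/\log^5 n)$, we determine the asymptotically optimal recall, over all learners, as a function of storage size and false-positive rate $\beta$. The critical size is $kn\log(n^{k-1}/\beta)$ nats, whereas about $kn\log(1/\beta)$ suffice to recognize the atomic facts themselves. Below the critical size, the frontier is given by an extremal problem for convolutions, which we solve in closed form modulo a prime. A fraction $x$ of the critical storage yields recall $x^k$ as $\beta\to0$, while the same amount of mutual information yields recall $x$. The restriction on $N$ cannot be relaxed by more than a polylogarithmic factor in the exponent: modulo a prime, a bounded memory per fact suffices exactly when $\log N=\Omega(n)$.

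## 1 Introduction

Language models are expected to judge claims that follow from stored knowledge, as well as the stored claims themselves. For unrelated random facts, the memory cost of this judgment is understood. Full recall at false-positive rate $\beta$ costs $\log(1/\beta)$ nats per fact, however many plausible alternatives there are (Carter et al., 1978), and the whole trade-off with recall is a KL divergence (Guo and Li, 2026). A rough trace of each fact is enough to recognize it.

G. Xu et al. (2026) bring rules into this picture. They bound hallucination on *atomic* facts by a budget in which the costs of rules and facts add. They also introduce an additive model with composite facts $B_i+X_j$, and compute recall and false positives for a learner that fits one Gaussian location parameter. These two analyses do not meet: the budget concerns only atomic claims, and the additive model concerns only that learner. *How much memory does an arbitrary learner need to recognize the sums of the facts it has seen?*

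We answer this question in a discrete version of the additive model, with any fixed number of summands. The rule is known and every atomic fact is observed, so memory is the only obstacle. Rough traces turn out to be of almost no use. A fact must be stored at a precision that grows with the number of sums it enters, and a learner that cannot afford this for all facts must choose which ones to keep. That choice is a problem in additive combinatorics.

Our contributions are as follows.

- We prove a nonasymptotic bound on atomic-fact memory that grows logarithmically with the number of rule instances, even if those are supplied for free (Theorem 3.1).
- We determine the recall–hallucination frontier under a storage budget for every finite abelian group in the stated range (Theorem 3.2), and evaluate it modulo a prime (Corollary 3.3). At perfect recall, a constant-factor shortfall from $k(k-1)n\log n$ nats drives the false-positive rate to one.
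- We determine the frontier under a mutual-information budget and show that it is different (Theorem 4.1). We also show that enlarging the universe eventually makes the problem easier (Theorem 4.2).

**Other Related Literature.** Wang et al. (2026) and J. Xu (2026) study how deduction reduces the number of statements that need storing. Our concern is the precision at which the remaining statements must be stored. The converse combines entropy pinning, almost-periodicity and restricted isometry. Appendix A credits these tools and discusses work on sumset data structures.

## 2 Preliminaries

**Notations.** Logarithms are natural. Let $G$ be a finite abelian group of order $N$, and write $u(f)=N^{-1}\sum_z f(z)$. Inner products, $L^p$ norms and convolutions use this average, so $f*g(z)=N^{-1}\sum_y f(y)g(z-y)$. For a character $\chi$, put $\hat f(\chi)=\langle f,\chi\rangle$. A *density* is a function $\mu\ge0$ with $u(\mu)=1$. We identify it with a probability law, and write $\mathrm D(\mu)=u(\mu\log\mu)$ for its divergence from uniform. The distance from a real $y$ to the nearest integer is $\|y\|$.

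**Additive Setting.** Fix $k\ge2$. The atomic facts form $k$ tables $B=(B_1,\dots,B_k)$, whose entries $B_{j,i}$, $i\in[n]$, are independent and uniform in $G$. The composite facts form the set
$$\mathcal T=\{B_{1,i_1}+\dots+B_{k,i_k}: i_1,\dots,i_k\in[n]\},$$
which has density at most $\rho:=n^k/N$.

A learner observes $B$ and outputs a state $W$, possibly at random. State $w$ accepts the claim "$z\in\mathcal T$" with probability $F_w(z)\in[0,1]$. This includes thresholding any factuality score. For $F:G\to[0,1]$, let
$$\operatorname{rec}(F;B)=n^{-k}\sum_{i_1,\dots,i_k}F(B_{1,i_1}+\dots+B_{k,i_k}).$$
The *recall* is $\mathbb E\operatorname{rec}(F_W;B)$. The *hallucination rate* is $\mathbb E F_W(Z^-)$, where $Z^-$ is uniform on $G\setminus\mathcal T$. A hallucination rate of at most $\beta$ implies
$$\mathbb E\,u(F_W)\le\beta+\rho.\tag{1}$$

**Storage and Information.** A learner has *storage* $C$ if $W$ takes at most $e^C$ values. It has *information* $C$ if $I(W;B)\le C$, which is a weaker requirement. Our lower bounds also cover a learner trained on any sample $S$ drawn from the world, since $I(W;B)\le I(W;S)$.

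Except in Theorems 3.1 and 4.2, we let $n\to\infty$ along any sequence of groups and rates $\beta=\beta_n$ such that, for a fixed $c>0$,
$$\rho\to0,\qquad \log N\le n/\log^5n,\qquad \max\{\rho,n^{-c}\}\le\beta\le1.\tag{A}$$
Define
$$M:=n^{k-1}/\beta,\qquad C_*:=kn\log M.$$

## 3 Memory Cost of Composite Facts

### 3.1 Atomic Memory Under Known Rules

We first allow tables of different sizes and regard all but the first as rule instances. For $k=2$, the second table plays the part of $X$ in the model of G. Xu et al. (2026).

**Theorem 3.1.** *Let the tables have sizes $n_1,\dots,n_k$, and put $\Theta=(B_2,\dots,B_k)$ and $\rho=N^{-1}\prod_jn_j<1$. Suppose that $v:=\prod_{j\ge2}\frac{4\log(4eN)}{n_j}\le1$. A learner with recall at least $\alpha$ and hallucination rate at most $\beta$ satisfies*
$$I(W;B_1\mid\Theta)\ge n_1\Big[(\alpha-\beta-\rho)\log\frac1v-\log2\Big].$$

The left side is the atomic-fact memory term in the decomposition of G. Xu et al. Their bound charges it $n_1\log(1/\beta)$ at perfect atomic recall. With $k=2$ and composite queries, it is at least of order $n_1\log(n_2/\log N)$ once $n_2\gg\log N$. The number of rule instances therefore raises the price of every atomic fact.

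Theorem 3.1 is not sharp in general. It charges only one table, it loses a power of $\log N$ inside the logarithm, and it cannot distinguish storage from information. We now remove all three losses.

### 3.2 The Storage Frontier

For $x,b\in[0,1]$, define
$$\varphi_G(x,b):=\max\Big\{u(F)+\langle1-F,\ f_1*\dots*f_k\rangle\Big\},\tag{2}$$
where the maximum is over $F,f_1,\dots,f_k:G\to[0,1]$ with $u(F)\le b$ and $\sum_ju(f_j)\le kx$. Let $\Phi_G(x,\cdot)$ be the least concave majorant of $\varphi_G(x,\cdot)$ on $[0,1]$.

The formula describes a strategy. The learner keeps an entry $z$ of table $j$ with probability $f_j(z)$ and accepts all sums of kept entries. On any other claim $z$, it guesses "true" with probability $F(z)$. Our main result says that no encoding does better.

**Theorem 3.2.** *Assume (A) and fix $x\in(0,1]$. The largest recall of a learner with storage $xC_*$ and hallucination rate at most $\beta$ is*
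$$\Phi_G(x,\beta)+o(1).$$
*Storage $(1+o(1))C_*$ suffices for perfect recall at hallucination rate at most $\beta$.*

**Remark 3.1.** Constant functions give the lower bound below. The inequalities $u(f_1*\dots*f_k)\le x^k$ and $f_1*\dots*f_k\le x$ give the upper bounds:
$$x^k+\beta(1-x^k)\ \le\ \Phi_G(x,\beta)\ \le\ \min\{\beta+x^k,\ \beta+(1-\beta)x\}.\tag{3}$$
Thus the optimal recall is $x^k+o(1)$ in every group when $\beta\to0$. Also, if storage is at most $x\,k(k-1)n\log n$ for a fixed $x<1$, perfect recall forces the hallucination rate to tend to one. For unrelated facts, that rate instead decays exponentially in the memory per fact.

At constant $\beta$, the frontier depends on the group.

**Corollary 3.3.** *Let $G=\mathbb Z_p$ with $p$ prime, and let $V_1,\dots,V_k$ be independent and uniform on $[-\frac12,\frac12]$. The optimal recall in Theorem 3.2 is*
$$\beta+x^k\,\mathbb P\Big(\|x(V_1+\dots+V_k)\|\le\tfrac{1-\beta}2\Big)+o(1).$$
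*For $k=2$, up to $o(1)$, this equals*
$$\begin{cases}\beta+x^2,& x\le\frac{1-\beta}2,\\[2pt] \beta+x(1-\beta)-\frac{(1-\beta)^2}4,&\frac{1-\beta}2\le x\le\frac{1+\beta}2,\\[2pt] x^2+2\beta(1-x),& x\ge\frac{1+\beta}2.\end{cases}$$

**Remark 3.2.** An optimal learner modulo $p$ keeps the facts in an interval of length $xp$. It spends its guesses on the opposite arc, where its stored sums are rarest. For $k=2$ and $x=\beta=\frac12$, this gives recall $11/16$, while forgetting at random gives $5/8$. In $\mathbb F_2^d$, keeping a hyperplane and guessing on its complement gives $3/4$, which is optimal by (3).

The converse has three steps. First, we condition on a few entries to reduce an arbitrary encoding to $k$ independent posterior laws. Next, we split each law at density about $M$. The budget limits the total mass of the high parts to $kx$. Finally, we show that any convolution containing a low part can be replaced by a convolution of bounded functions, which produces (2). Almost-periodicity confines the last step to few frequencies, and this is what keeps $\log N$ out of the answer.

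## 4 Information Budgets and Very Sparse Worlds

### 4.1 Mutual Information Overstates Capacity

For unrelated facts, storage and mutual information give the same frontier to first order (Guo and Li, 2026). Composition separates them.

**Theorem 4.1.** *Assume (A) and fix $x\in(0,1]$. The largest recall of a learner with information $xC_*$ and hallucination rate at most $\beta$ is*
$$\min\{1,\beta+x\}+o(1).$$

An information budget is an average over training runs, so a learner may store everything in a fraction $x$ of runs. A model of fixed size cannot do this, and it needs all $k$ summands in the same run. As $\beta\to0$, the two optimal recalls are $x$ and $x^k$. Mutual information is therefore a valid bound on the capacity of a fixed model, but an increasingly loose one as compositions get longer.

### 4.2 The Role of the Universe Size

For unrelated facts, the cost per fact stabilizes once $N\gg n$. For sums, it falls when the universe becomes large enough.

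**Theorem 4.2.** *Let $G=\mathbb Z_p$ with $p$ prime, $n\to\infty$ and $n^k/p\to0$.*

1. *If $\log p\ge n/(\log n)^{1/(k+1)}$, then storage $o(n\log n)$ achieves perfect recall with a vanishing hallucination rate.*
2. *Fix $0<\beta<\alpha\le1$. Recall $\alpha$ at hallucination rate at most $\beta$ is achievable with storage $O(n)$ if and only if $\log p=\Omega(n)$. The same holds for information $O(n)$.*

The first part shows that the bound on $\log N$ in (A) is optimal up to a polylogarithmic factor. The second shows that the order of limits matters. If the universe grows first, the cost per fact is bounded. If it grows polynomially with $n$, the cost at constant $\beta<1$ and perfect recall is asymptotic to $(k-1)\log n$.

## 5 Conclusion and Limitations

We determined the memory needed to recognize sums of random facts, at partial as well as perfect recall. A known additive rule raises the critical cost per fact from $\log(1/\beta)$ to $\log(n^{k-1}/\beta)$. Below that cost, an optimal learner stores some facts precisely and forgets the others.

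The frontiers are first-order asymptotics for equal tables of uniform entries in a finite abelian group, with uniform nonfact queries. They do not cover Gaussian entries or nonabelian rules, and they do not show that gradient training finds an optimal encoding. The exact cost remains open when $\log N$ lies between $n/\log^5n$ and order $n$.

# Appendix

## A Related Works

### A.1 Memory for Derived Facts

The closest earlier results are the random-fact frontier of Guo and Li (2026) and the two analyses of G. Xu et al. (2026) described above. Wang et al. (2026) allow each derived query to depend on one base fact through a known bijection, so base facts need no additional precision. Ravfogel et al. (2026) prove a counting bound for multi-hop recall on graphs, relating parameter count to embedding size. We know of no earlier tight memory bound for approximate membership in a sumset.

### A.2 Sumsets and Proof Techniques

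Lower bounds for 3SUM-Indexing concern exact membership with few memory probes (Golovnev et al., 2020; Chung and Larsen, 2022). We allow errors and unlimited probes. Alon and Pham (2025) find low-complexity subsets of sumsets, while a filter must supply a low-complexity superset.

Our encoder combines fingerprinting (Carter et al., 1978) with the almost linear hashing used for 3SUM (Baran et al., 2008). In the converse, pinning is due to Montanari (2008) and Raghavendra and Tan (2012). Lemma B.3 is a weighted form of the argument of Croot and Sisask (2010), combined with Chang's lemma as in Sanders (2012). Smoothing a sparse measure to a bounded function follows Green (2005). The passage from Pollard's theorem to extremal intervals follows Lev (2001).

## B Omitted Proofs

### B.1 Quoted Results

For a set $\Lambda$ of characters, let $\operatorname{Span}\Lambda$ be the set of products $\prod_{\chi\in\Lambda}\chi^{\epsilon_\chi}$ with $\epsilon_\chi\in\{-1,0,1\}$. Below, $C_0$ denotes an absolute constant.

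**Chang's lemma** (Chang, 2002; Tao and Vu, 2006, Lemma 4.36). If $V\subseteq G$ has density $\sigma>0$, then $\{\chi:|\widehat{1_V}(\chi)|\ge\sigma/2\}\subseteq\operatorname{Span}\Lambda$ for some $\Lambda$ with $|\Lambda|\le C_0(1+\log(1/\sigma))$.

**Restricted isometry** (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.32). Let $T$ be a set of characters, and suppose $n\ge C_0s\log^2(4s)\log(9n)\log(8|T|)$. With probability at least $1/2$, the empirical density $\mu$ of $n$ independent uniform points satisfies
$$u\Big(\mu\,\Big|\sum_{\chi\in\Sigma}c_\chi\chi\Big|^2\Big)\le2\sum_{\chi\in\Sigma}|c_\chi|^2\quad\text{for all }(c_\chi),\tag{4}$$
simultaneously for all $\Sigma\subseteq T$ with $|\Sigma|\le s$.

**Pollard's theorem** (Pollard, 1975; see Chervak et al., 2019, Theorem 9). Let $R(z)$ count the representations of $z$ in $A_1+\dots+A_k\subseteq\mathbb Z_p$. Let $R'(z)$ be the count for intervals of the same sizes. Then $\sum_z\min\{t,R(z)\}\ge\sum_z\min\{t,R'(z)\}$ for every integer $t\ge1$.

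We also use the Donsker–Varadhan inequality in the form
$$\mathbb Eg(X,Y)\le I(X;Y)+\log\mathbb Ee^{g(X',Y)},\tag{5}$$
where $X'$ has the law of $X$ and is independent of $Y$.

### B.2 Proof of Theorem 3.1

Let $\lambda_j$ be the largest modulus of a nontrivial Fourier coefficient of the empirical density of $B_j$. Hoeffding's inequality for real and imaginary parts gives
$$\mathbb P(\lambda_j^2>y)\le4Ne^{-n_jy/4}.\tag{6}$$
Integrating the minimum of this bound and $1$ gives $\mathbb E\lambda_j^2\le4\log(4eN)/n_j$.

Let $g(z)$ be the average of $F_W(z+B_{2,i_2}+\dots+B_{k,i_k})$ over $i_2,\dots,i_k$, minus $u(F_W)$. It is determined by $(W,\Theta)$, with $|g|\le1$ and $u(g)=0$. By Parseval, $u(g^2)\le\prod_{j\ge2}\lambda_j^2$, so $\mathbb Eu(g^2)\le v$.

Put $t=\log(1/v)$. Since $e^{ty}\le1+ty+e^ty^2$ for $|y|\le1$, we have $\mathbb Eu(e^{tg})\le2$. Now (5) gives
$$I(B_{1,i};W,\Theta)\ge t\,\mathbb Eg(B_{1,i})-\log2.$$
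Sum over $i$. By independence of the entries, the left sides sum to at most $I(B_1;W,\Theta)=I(W;B_1\mid\Theta)$. By (1), $\sum_i\mathbb Eg(B_{1,i})\ge n_1(\alpha-\beta-\rho)$. ∎

### B.3 Regularity of Random Tables

Through Section B.8, assume (A) and put
$$r=\lfloor(\log n)^{9/2}\rfloor,\qquad s=\lfloor n/\log^8n\rfloor,\qquad\delta=(\log n)^{-1/5}.$$
Error terms are uniform over all functions and densities under discussion. Call a density $\mu$ *$\eta$-regular* if both of the following hold.

- **(R1)** $|\hat\mu(\chi)|\le\eta$ for every nontrivial $\chi$.
- **(R2)** For every $T=\operatorname{Span}\Lambda$ with $|\Lambda|\le r$, there is a function $0\le\mu'\le\mu$ with $u(\mu-\mu')\le\eta$ that satisfies (4) for all $\Sigma\subseteq T$ with $|\Sigma|\le s$.

Convex combinations preserve $\eta$-regularity. A density $\tilde\mu$ within $L^1$ distance $\delta$ of a $\delta$-regular density is $2\delta$-regular: in (R2), use $\min\{\mu',\tilde\mu\}$.

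Let $\mathcal R$ be the event that the empirical densities of all $k$ tables are $\delta$-regular.

**Lemma B.1.** *$\mathbb P(\mathcal R)\to1$.*

*Proof.* Condition (R1) follows from (6) and (A).

For (R2), fix $T$. Since $|T|\le3^r$, restricted isometry applies for large $n$. So at least half of all tables in $G^n$ satisfy (4) for every admissible $\Sigma$. Let $d$ be the Hamming distance from a random table to this set. McDiarmid's inequality gives $\frac12\le e^{-2(\mathbb Ed)^2/n}$, so $\mathbb Ed\le\sqrt n$. A second application gives $\mathbb P(d>\delta n)\le e^{-\delta^2n/2}$.

If $d\le\delta n$, obtain $\mu'$ by deleting the entries that differ from a nearest table in the set. This satisfies (R2) for $T$. There are at most $(N+1)^r$ choices of $\Lambda$, and $r\log(N+1)=o(\delta^2n)$. A union bound finishes the proof. ∎

**Lemma B.2.** *Suppose that $\mu'$ satisfies (4) for a set $\Sigma$, that $0\le\nu\le\mu'$, and that $u(\nu)\le1$. Then $\sum_{\chi\in\Sigma}|\hat\nu(\chi)|^2\le2$.*

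*Proof.* Call the sum $Q$, and put $P=\sum_{\chi\in\Sigma}\hat\nu(\chi)\chi$. Then $Q=\langle\nu,P\rangle\le u(\nu|P|^2)^{1/2}\le\sqrt{2Q}$. ∎

### B.4 Convolutions with a Low-Density Factor

**Lemma B.3.** *Fix $L\ge1$ and $\gamma\in(0,1)$, and let $n$ be large. Let $\nu,\omega:G\to[0,n^L]$ have mean at most $1$, and let $g:G\to[-1,1]$. There are a density $\tau$ and a set $T=\operatorname{Span}\Lambda$ with $|\Lambda|\le r$ such that*
$$|\langle g,\nu*\omega\rangle-\langle g,\nu*\omega*\tau\rangle|\le\gamma,\qquad|\hat\tau|\le n^{-L}\text{ outside }T.$$

*Proof.* If $u(\nu)\le\gamma/2$, take $\tau=1$ and $\Lambda=\varnothing$. Otherwise, the density $\pi=\nu/u(\nu)$ is bounded by $K_0=2n^L/\gamma$. Put $\ell=\lceil L\log n\rceil$. For $\mathbf a\in G^m$, define
$$\phi(z)=\mathbb E_{a\sim\pi}g(z+a),\qquad\phi_{\mathbf a}(z)=\frac1m\sum_{i=1}^mg(z+a_i).$$
If $\mathbf a\sim\pi^{\otimes m}$, integrating Hoeffding's bound gives $\mathbb E\|\phi_{\mathbf a}-\phi\|_\ell^\ell\le(C_0\sqrt{\ell/m})^\ell$. Put $\zeta=2C_0\sqrt{\ell/m}$, and choose $m=O(\ell^3/\gamma^2)$ so that $2e\ell\zeta\le\gamma$.

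By Markov's inequality, the set $\mathcal L=\{\mathbf a:\|\phi_{\mathbf a}-\phi\|_\ell\le\zeta\}$ has $\pi^{\otimes m}$-measure at least $1/2$. Its density in $G^m$ is therefore at least $K_0^{-m}/2$. By averaging, there is an $\mathbf a$ for which
$$V=\{t\in G:\mathbf a+(t,\dots,t)\in\mathcal L\}$$
has density $\sigma\ge K_0^{-m}/2$.

For $t\in V$ we have $\|\phi_{\mathbf a}-\phi(\cdot-t)\|_\ell\le\zeta$. Hence $\|\phi(\cdot+t-t')-\phi\|_\ell\le2\zeta$ for $t,t'\in V$. Let $\tau$ be the law of a sum of $\ell$ independent differences of independent uniform points of $V$. Then $\|\phi(\cdot+t)-\phi\|_\ell\le2\ell\zeta$ on the support of $\tau$. Moreover,
$$\langle g,\nu*\omega*\tau\rangle=u(\nu)\,\mathbb E_{t\sim\tau}\langle\phi(\cdot+t),\omega\rangle,\qquad\|\omega\|_{\ell/(\ell-1)}\le n^{L/\ell}\le e.$$
Hölder's inequality gives the first claim.

Finally, $\hat\tau=|\widehat{1_V}/\sigma|^{2\ell}$. By Chang's lemma, this is at most $4^{-\ell}\le n^{-L}$ outside the span of $O(m\log K_0)=O(\log^4n)\le r$ characters. ∎

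**Lemma B.4.** *Fix $L\ge1$ and $\gamma\in(0,1)$, and let $n$ be large. Let $\mu_1,\dots,\mu_k$ be $2\delta$-regular, let $0\le\nu_j\le\min\{\mu_j,n^L\}$, and let $g:G\to[-1,1]$. If $\Gamma$ contains every $\chi$ with $|\hat\nu_1(\chi)|\ge\gamma$, then*
$$|\langle g,\nu_1*\dots*\nu_k\rangle|\le\sum_{\chi\in\Gamma}|\hat g(\chi)|+\|g\|_2\|\nu_1\|_2(2/s)^{(k-1)/2}+2k\gamma.$$

*Proof.* Apply Lemma B.3 with $\nu=\nu_1$ and $\omega=\nu_2*\dots*\nu_k$, obtaining $\tau$ and $T$. Take $\mu_j'$ from (R2) for this $T$, and put $\nu_j'=\min\{\nu_j,\mu_j'\}$. Then $\|\nu_j-\nu_j'\|_1\le2\delta$. Inserting $\tau$, replacing each $\nu_j$ by $\nu'_j$, and using Parseval bounds the left side by
$$\gamma+2k\delta+\sum_\chi|\hat g(\chi)|\,|\hat\tau(\chi)|\prod_{j}|\hat\nu_j'(\chi)|.$$

For $j\ge2$, let $\Sigma_j$ consist of the $s$ characters in $T$ at which $|\hat\nu_j'|$ is largest, or all of $T$ if $|T|\le s$. By Lemma B.2, $\sum_{\Sigma_j}|\hat\nu_j'|^2\le2$. In particular, $|\hat\nu_j'|^2\le2/s$ on $T\setminus\Sigma_j$. All factors in the sum are at most $1$. We bound it in four parts, using Cauchy–Schwarz in the last three.

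- The characters in $\Gamma$ contribute at most $\sum_\Gamma|\hat g|$.
- Those outside $T$ contribute at most $n^{-L}\|g\|_2\|\nu_1\|_2\le n^{-L/2}$.
- On $\Sigma_j\setminus\Gamma$ we have $|\hat\nu_1'|\le\gamma+2\delta$. The contribution is at most $\sqrt2(\gamma+2\delta)$ for each $j\ge2$.
- The remaining characters contribute at most $\|g\|_2\|\nu_1\|_2(2/s)^{(k-1)/2}$.

The claim follows because $1+\sqrt2(k-1)<2k$ and $\delta\to0$. ∎

### B.5 Recall Under Independent Posteriors

**Proposition B.5.** *Fix $x\in[0,1]$ and $\varepsilon\in(0,1)$, and let $n$ be large. Let $\mu_1,\dots,\mu_k$ be $2\delta$-regular densities with $\sum_j\mathrm D(\mu_j)\le kx\log M+2$. Every $F:G\to[0,1]$ with $u(F)\le\beta\log n$ satisfies*
$$\langle F,\mu_1*\dots*\mu_k\rangle\le\varphi_G(x,u(F))+\varepsilon.$$

*Proof.* **Splitting.** Since $y\log y\ge-1$, for every $t>1$ we have
$$\sum_ju(\mu_j1_{\{\mu_j>t\}})\le\frac{kx\log M+2+k}{\log t}.\tag{7}$$
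By (A), $n\le M\le n^{k-1+c}$. Choose a constant $L\ge k+c$ for which (7) is at most $\varepsilon/3$ at $t=n^L$. Put $K=M/(\log n)^{8k}$ and
$$\mu_j^{\rm lo}=\mu_j1_{\{\mu_j\le K\}},\qquad\mu_j^{\rm hi}=\mu_j1_{\{K<\mu_j\le n^L\}}.$$
Replacing every $\mu_j$ by $\mu_j^{\rm lo}+\mu_j^{\rm hi}$ changes $\langle F,\mu_1*\dots*\mu_k\rangle$ by at most $\varepsilon/3$. Since $\log K\sim\log M$, (7) also gives
$$\sum_ju(\mu_j^{\rm hi})\le kx+o(1).\tag{8}$$

**A smoothing kernel.** Choose $\gamma$ with $2^k\cdot3k\gamma=\varepsilon/3$. Let $\Gamma$ be the set of characters at which some $|\widehat{\mu_j^{\rm lo}}|$ is at least $\gamma$.

Expanding the square and using (R1) shows that $\mu_j$ satisfies (4) for every set $\Sigma$ of size at most $1/(2\delta)$. By Lemma B.2, $\mu_j^{\rm lo}$ cannot have $\lfloor2/\gamma^2\rfloor+1$ Fourier coefficients of modulus at least $\gamma$. Hence $|\Gamma|\le d:=2k/\gamma^2$.

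Divide the unit circle into $q=\lceil2\pi d/\gamma\rceil$ equal arcs. Partition $G$ according to the arcs containing $\chi(z)$ for $\chi\in\Gamma$, and let $V$ be a largest part. Let $\kappa$ be the density of the difference of two independent uniform points of $V$. It is symmetric, and
$$0\le\hat\kappa\le1,\qquad1-\hat\kappa\le\gamma/d\ \text{ on }\Gamma,\qquad\sum_\chi\hat\kappa(\chi)=\frac1{u(1_V)}\le q^d.$$
The last bound is independent of $n$. Fourier inversion and (R1) therefore give
$$\|\mu_j*\kappa-1\|_\infty\le2\delta q^d=o(1).\tag{9}$$

**Replacement.** Let $g=F-F*\kappa^{*k}$, where $\kappa^{*k}$ is the $k$-fold convolution. Then $|g|\le1$, $\|g\|_2^2\le u(F)\le\beta\log n$, and $\sum_\Gamma|\hat g|\le k\gamma$. Since $\|\mu_j^{\rm lo}\|_2^2\le K$,
$$\|g\|_2^2\,\|\mu_j^{\rm lo}\|_2^2\,(2/s)^{k-1}=O(\log^{-7}n).$$
Choose $\nu_j\in\{\mu_j^{\rm lo},\mu_j^{\rm hi}\}$ with at least one low part, and apply Lemma B.4 with that part placed first. We obtain
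$$\big|\langle F,\nu_1*\dots*\nu_k\rangle-\langle F,(\nu_1*\kappa)*\dots*(\nu_k*\kappa)\rangle\big|\le3k\gamma+o(1).\tag{10}$$

Put $f_j=\mu_j^{\rm hi}*\kappa$ and $h_j=(\mu_j^{\rm lo}+\mu_j^{\rm hi})*\kappa$. Bound the term with only high parts by its total mass, which is $u(f_1*\dots*f_k)$. Summing (10) over the other $2^k-1$ terms gives
$$\langle F,\mu_1*\dots*\mu_k\rangle\le u(f_1*\dots*f_k)+\langle F,\ h_1*\dots*h_k-f_1*\dots*f_k\rangle+\tfrac{2\varepsilon}3+o(1).$$
By (9), $0\le f_j\le h_j\le1+o(1)$. The right side is therefore at most
$$u(F)+\langle1-F,f_1*\dots*f_k\rangle+\tfrac{2\varepsilon}3+o(1).$$
By (8), decreasing the $f_j$ by $o(1)$ in $L^1$ makes them admissible in (2). This changes the expression by $o(1)$. ∎

### B.6 A Tail Bound for a Fixed State

**Proposition B.6.** *Fix $x\in[0,1]$ and $\varepsilon\in(0,1)$, and let $n$ be large. Every $F:G\to[0,1]$ with $u(F)\le\beta\log n$ satisfies*
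$$\mathbb P\big(\mathcal R\cap\{\operatorname{rec}(F;B)>\varphi_G(x,u(F))+\varepsilon\}\big)\le e^{-xC_*-n}.$$

*Proof.* Call the event $E$, and suppose that $D:=\log(1/\mathbb P(E))<xC_*+n$. For the rest of the proof, let $B$ be uniform on $E$. This law is invariant under separate permutations of each table.

Write $Y_t=(B_{1,t},\dots,B_{k,t})$ and define
$$d_t=k\log N-H(Y_t\mid Y_{<t}),\qquad e_t=\sum_j\big(\log N-H(B_{j,t}\mid Y_{<t})\big).$$
Then $\sum_td_t=D$ and $0\le e_t\le d_t$. Swapping entries $t$ and $t+1$ of table $j$ shows that
$$H(B_{j,t}\mid Y_{<t},B_{1,t},\dots,B_{j-1,t})=H(B_{j,t+1}\mid Y_{<t},B_{1,t},\dots,B_{j-1,t})\ge H(B_{j,t+1}\mid Y_{\le t}).$$
Summing over $j$ gives $d_t\le e_{t+1}$.

Put $m=\lceil\sqrt n\rceil$. Since $d_t$ is nondecreasing, $d_m\le D/(n-m)$. Telescoping gives $\sum_{t\le m}(d_t-e_t)\le d_m$. So some $t\le m$ has $d_t-e_t\le d_m/m$, and for this $t$,
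$$e_t+n^{1/4}(d_t-e_t)\le(1+2n^{-1/4})D/n\le kx\log M+2.$$

Given $Y_{<t}=y$, let $P_y$ be the law of $Y_t$ and let $\mu_1,\dots,\mu_k$ be its marginals. The left side of the last display is the expectation over $y$ of
$$\sum_j\mathrm D(\mu_j)+n^{1/4}\,\mathrm{D_{KL}}(P_y\,\|\,\mu_1\otimes\dots\otimes\mu_k).$$
Fix a $y$ for which this is at most $kx\log M+2$. By Pinsker's inequality, $P_y$ is within $o(1)$ of the product of its marginals in total variation.

Given $y$, the entries with indices at least $t$ remain exchangeable within each table. Thus $\mu_j$ is the expected empirical density of those entries of $B_j$. It is within $2m/n\le\delta$ in $L^1$ of the expected empirical density of the whole table, which is $\delta$-regular because $E\subseteq\mathcal R$. Hence $\mu_j$ is $2\delta$-regular.

The same exchangeability gives
$$\mathbb E\Big[F\Big(\sum_jB_{j,t}\Big)\,\Big|\,y\Big]\ge\mathbb E[\operatorname{rec}(F;B)\mid y]-km/n.$$
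Therefore $\langle F,\mu_1*\dots*\mu_k\rangle\ge\varphi_G(x,u(F))+\varepsilon-o(1)$. This contradicts Proposition B.5 with $\varepsilon/2$ in place of $\varepsilon$. ∎

### B.7 Proofs of Theorems 3.2 and 4.1

The function $\varphi_G(x,\cdot)$ is nondecreasing. It is $1$-Lipschitz, as one sees by scaling $F$ down. Its concave majorant inherits both properties, and each value of the majorant is attained by mixing two values of $\varphi_G(x,\cdot)$.

For both converses, (1), (A) and Markov's inequality give
$$\mathbb P\big(u(F_W)>\beta\log n\big)\le2/\log n.\tag{11}$$

**Storage converse.** Apply Proposition B.6 and a union bound to the at most $e^{xC_*}$ states. Together with Lemma B.1 and (11), this shows that with probability $1-o(1)$,
$$\operatorname{rec}(F_W;B)\le\Phi_G(x,u(F_W))+\varepsilon.$$
By Jensen's inequality and (1), the recall is at most $\Phi_G(x,\beta)+\rho+\varepsilon+o(1)$. Let $\varepsilon\to0$.

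**Information converse.** Define
$$\Delta(w,B)=1_{\mathcal R}\,1_{\{u(F_w)\le\beta\log n\}}\,\big(\operatorname{rec}(F_w;B)-u(F_w)\big)_+\in[0,1].$$
Fix an integer $m\ge2$, and put $\varepsilon=1/m$. By (3) and Proposition B.6, for large $n$, every $w$ and $i=0,\dots,m$,
$$\mathbb P\big(\Delta(w,B)>(i+1)\varepsilon\big)\le e^{-i\varepsilon C_*}.$$
Splitting the range of $\Delta$ into intervals of length $\varepsilon$ gives $\mathbb Ee^{C_*\Delta(w,B)}\le(m+2)e^{2\varepsilon C_*}$. By (5), $\mathbb E\Delta(W,B)\le x+2\varepsilon+o(1)$. Lemma B.1, (1) and (11) now bound the recall by $\beta+x+2\varepsilon+o(1)$.

**Cells.** For every $q>1$, there is a partition of $G$ into at most $3q$ cells such that either all cells are singletons, or every sum of $k$ cells has density at most $k/q$.

If $q\ge N$, use singletons. Otherwise write $G=\prod_i\mathbb Z_{m_i}$. Let $i$ be the least index with $m_1\cdots m_i\ge q$, and put $P=m_1\cdots m_{i-1}<q$ and $w=\lfloor Pm_i/q\rfloor\ge1$. A cell fixes the first $i-1$ coordinates and confines coordinate $i$ to an interval of length at most $w$. This requires $P\lceil m_i/w\rceil\le3q$ cells. A sum of $k$ cells has density at most $kw/(Pm_i)\le k/q$, as claimed.

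Take $q=kn^k\log n/\beta$. Suppose the learner keeps some entries and stores the set of (table, cell) pairs that they occupy. Let $A$ be the union of all sums of stored cells, one from each table. It contains every sum of kept entries, and
$$u(1_{A\setminus\mathcal T})\le\beta/\log n.\tag{12}$$
If at most $m=\Theta(n)$ entries are kept, the logarithm of the number of states is at most
$$m\log(3ekq/m)=(1+o(1))\,m\log M.\tag{13}$$
Keeping everything and accepting $A$ gives perfect recall with storage $(1+o(1))C_*$. Its hallucination rate is at most $\beta/((1-\rho)\log n)$.

**Storage achievability.** Fix $\xi\in(0,1)$. Toss and store a coin that selects one of two maximizers $(F,f_1,\dots,f_k)$ of (2), chosen so that the mean objective is $\Phi_G(x,\beta)$ and the mean of $u(F)$ is at most $\beta$. Put $F'=(1-\xi)F$ and $f_j'=(1-\xi)f_j$.

Keep each entry $B_{j,i}$ independently with probability $f'_j(B_{j,i})$. If more than $(1-\xi/2)kxn$ entries are kept, discard them all. This happens with probability $o(1)$ by Hoeffding's inequality. By (13), the storage is at most $xC_*$ for large $n$.

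Accept $z$ surely if $z\in A$, and with probability $F'(z)$ otherwise. By (12), the hallucination rate is at most $((1-\xi)\beta+\beta/\log n)/(1-\rho)\le\beta$.

A composite fact is uniform on $G$. The probability that it equals $z$ and that all its summands are initially kept is $N^{-1}(f_1'*\dots*f_k')(z)$. The recall is therefore at least
$$\mathbb E\big[u(F')+\langle1-F',f_1'*\dots*f_k'\rangle\big]-o(1)\ge\Phi_G(x,\beta)-(k+1)\xi-o(1).$$
Let $\xi\to0$.

**Information achievability.** Put $\beta'=(1-\xi)\beta$ and $\lambda=\min\{(1-\xi)x,1-\beta'\}$. Using a stored coin independent of $B$, accept everything with probability $\beta'$, run the perfect-recall encoder with probability $\lambda$, and otherwise reject everything. For large $n$, we have $I(W;B)\le\lambda(1+o(1))C_*\le xC_*$, and the hallucination rate is at most $\beta$. The recall is $\beta'+\lambda\ge\min\{1,\beta+x\}-2\xi$. Let $\xi\to0$. ∎

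### B.8 Proof of Corollary 3.3

On $\mathbb R/\mathbb Z$, let $J_y$ be the indicator of the centered arc of length $y$, and let $J$ be the $k$-fold convolution of $J_x$. Then $J$ is $x^k$ times the density of $x(V_1+\dots+V_k)$ modulo $1$.

The convolution of two centered arcs is symmetric and nonincreasing in $\|z\|$. Decomposing into level sets shows that the same holds for $J$. We also have
$$J_{y_1}*\dots*J_{y_k}\le J\qquad\text{whenever }\textstyle\sum_jy_j\le kx.\tag{14}$$
Indeed, $J_y*J_{y'}$ is the periodization of $\min\{y,y',(\frac{y+y'}2-|z|)_+\}$. It does not decrease when $y$ and $y'$ are replaced by their mean. Repeated averaging, continuity and monotonicity in the lengths give (14).

Let $F,f_1,\dots,f_k$ be admissible in (2), and put $h=f_1*\dots*f_k$. For $t\in[0,1]$,
$$u(F)+\langle1-F,h\rangle\le b+t(1-b)+u((h-t)_+).$$
The last term is nondecreasing and convex in each $f_j$. Increase each $f_j$ until $p\,u(f_j)$ is an integer, which raises its mean by at most $1/p$. By convexity, we may then replace each $f_j$ by an indicator with the same mean.

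The counts $R$ and $R'$ in Pollard's theorem have equal sums. Hence $\sum_z(R(z)-t')_+\le\sum_z(R'(z)-t')_+$ for integers $t'\ge0$, and by linear interpolation for all real $t'\ge0$. We may therefore replace the sets by intervals.

Up to a translation and a uniform error $O(1/p)$, a convolution of intervals equals the corresponding convolution of arcs evaluated at $z/p$. By (14),
$$\varphi_G(x,b)\le b+t(1-b)+\int(J-t)_++O(1/p).$$
The right side is affine in $b$, so it also bounds $\Phi_G$. Taking $b=\beta$ and $t=J((1-\beta)/2)$ gives
$$\Phi_G(x,\beta)\le\beta+\int_{\|z\|\le(1-\beta)/2}J(z)\,dz+O(1/p).$$
This is attained up to $O(1/p)$ by centered intervals $f_j$ of density about $x$, with $F$ the indicator of the opposite interval of density about $\beta$.

For $k=2$, $J$ is the periodization of $(x-|z|)_+$. Integrating it gives the three cases. ∎

### B.9 Proof of Theorem 4.2

Choose integers $m,Q\ge2$, put $d=k\lceil n/m\rceil$, and suppose that $Q^d<p$. Divide each table into $m$ blocks of size at most $\lceil n/m\rceil$. Each of the $m^k$ ways to choose one block per table involves at most $d$ entries. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le t\le Q^d$ with $\|ta/p\|\le1/Q$ for all of these entries $a$.

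Store one such $t$ for each choice of blocks. Accept $z$ if $\|tz/p\|\le k/Q$ for some stored $t$. Every composite fact is accepted. Each $t$ is invertible modulo $p$, so it accepts a set of density at most $2k/Q+1/p$. Thus
$$\text{storage}\le m^kd\log Q,\qquad\text{hallucination rate}\le\frac{m^k(2k/Q+1/p)}{1-\rho}.$$

For part 1, take $m=\lceil(\log n)^{1/k}\rceil$ and $Q=m^{k+1}$. Then $d\log Q=O(n\log\log n/(\log n)^{1/k})$, which is less than $\log p$ for large $n$. The storage is $O(nm^{k-1}\log m)=o(n\log n)$, and the hallucination rate is $O(1/m)$.

For part 2, suppose that $\log p\ge c_1n$ with $c_1>0$. Put $Q=\lceil4km^k/\beta\rceil$, and take $m$ to be a constant large enough that $k\log Q/m<c_1$. For large $n$, the construction has storage $O(n)$ and hallucination rate at most $\beta$.

Conversely, suppose that $\log p=o(n)$ along a subsequence. Then $v\to0$ in Theorem 3.1, and $I(W;B)/n\ge I(W;B_1\mid\Theta)/n\to\infty$ along that subsequence. This excludes information $O(n)$, and hence storage $O(n)$. ∎
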